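\documentclass[journal]{IEEEtran}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Exact Equilibrium Medium Access Control with Private Acknowledgements and Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A medium access protocol for selfish nodes should use the channel efficiently and leave no gain from manipulation. Phan, Park, and van der Schaar obtained approximate equilibria close to the throughput of slotted Aloha, either against constant deviations or with public feedback. We obtain exact Nash equilibria against all deviations, close to the throughput of a perfect schedule. In our model, $N$ identical saturated nodes know $N$, share a slot clock, transmit at no cost, and observe only their own acknowledgements. A lone transmission succeeds independently with probability $\theta\in(0,1]$. Under the limit of means criterion and for $N\ge2$, a protocol with $2N+1$ states attains the maximum throughput $\theta$, and no coalition gains by deviating. Our main result concerns $N\ge3$ nodes that know $\theta$ and either use a discount factor $1-1/H$ or play for $H$ slots. For every such $H$ we construct a symmetric protocol that is an exact Nash equilibrium and has throughput at least $\theta-K(1+\log H)^2/H$, where $K$ depends only on $N$ and $\theta$. No symmetric protocol exceeds $\theta-\theta/(2H)$, so the rate in $H$ is optimal up to the logarithmic factor.
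\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{odes} that share a wireless channel rely on a medium access control (MAC) protocol to avoid collisions. A node that can reprogram its radio will follow the protocol only if doing so serves its own throughput. If the nodes have preassigned ranks, time division multiple access (TDMA) meets this requirement, since transmitting in another node's slot yields nothing. Identical nodes must first break their symmetry by randomizing, and each is then tempted to transmit more often than prescribed. Such behavior is hard to detect when the only feedback is a private acknowledgement (ACK). It is harder still when packets can be erased, because a missing ACK no longer proves a collision.

Phan, Park, and van der Schaar \cite{PPS} approached this problem with review strategies \cite{Radner}. They assume an error-free channel and evaluate payoffs by the limit of means. For any $\epsilon,\delta>0$, their Theorem~2 gives an ACK-based protocol under which no deviation to a \emph{constant} transmission probability gains more than $\epsilon$. Its throughput is within $\delta$ of the Aloha value $(1-1/N)^{N-1}$, which is at most $1/2$. Their Theorem~4 covers all deviations, again up to $\epsilon$, but needs public ternary feedback.

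Cooperative nodes are known to do much better than Aloha. They can reach a TDMA schedule by using memory \cite{PS}, or by keeping the position in which they first succeed \cite{Fang,Rosenski,Dester}. For selfish players in multi-player bandits, Boursier and Perchet \cite{BP} combine logarithmic regret with a logarithmic bound on the total gain from deviation. Their players observe more than their own rewards, and the equilibria are approximate. The statistical tests of Capitaine \emph{et al.} \cite{Capitaine} also give approximate equilibria, in games where realized actions are public.

Exact equilibria that break symmetry have been studied in repeated allocation games \cite{Bhaskar,Kuzmics,Cigler}. There the players observe past actions or the occupancy of the resources. Equilibria with ACK feedback are studied in \cite{Christodoulou} for a different game, in which a node leaves after one success. For private monitoring in general, Sugaya's folk theorem \cite{Sugaya} applies to generic two-player games with sufficiently many signals. Our signals are binary, a waiting node observes nothing, and all nodes must use the same strategy. We know of no earlier exact equilibrium that approaches full throughput under these conditions when payoffs are discounted.

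This paper makes the following contributions.
\begin{itemize}
\item For the limit of means and $N\ge2$, we give a protocol with $2N+1$ states that has the maximum possible throughput and resists all deviations, including joint ones (Theorem~\ref{thm:mean}). This strengthens both theorems of \cite{PPS}.
\item For $N\ge3$, any known erasure probability below one, and any given discount factor or finite horizon, we construct an exact symmetric Nash equilibrium. For fixed $N$ and erasure probability, its efficiency loss is $O((1+\log H)^2/H)$, where $H$ is the effective horizon (Theorem~\ref{thm:main}). This is our main result.
\item We show that a loss of order $1/H$ is unavoidable, and that an exact equilibrium with positive throughput has to be tuned to the discount factor (Proposition~\ref{prop:limits}).
\end{itemize}

Both protocols use the rule from \cite{Fang,Rosenski,Dester} that a node keeps a position in which it has succeeded. The second also uses a standard idea from private monitoring: a player is made indifferent by rewards that its opponents compute from their own observations \cite{KM,EV,HO}. The new steps are a way for anonymous nodes to pay such rewards over the channel, and a way to assign TDMA positions whose small failure probability gives no node a reason to deviate.

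Section II sets up the game, and Section III treats the limit of means. Section IV constructs the payments. Section V uses them to obtain the main result, and Section VI concludes.

\section{Repeated Game Framework for Multiple Access with Erasures}

\subsection{Stage Game}

There are $N\ge2$ nodes, each of which always has a packet. In every slot a node either transmits or waits, at no cost. The slot is erased with probability $1-\theta$, where $\theta\in(0,1]$, independently of the past and of the current actions. A node receives an ACK if and only if it is the only transmitter and the slot is not erased. Its payoff is $1$ in that case and $0$ otherwise. It observes nothing else. The case $\theta=1$ is the ACK model of \cite{PPS}.

\subsection{Repeated Game}

The nodes know $N$ and number the slots $t=1,2,\ldots$ in the same way. A strategy chooses an action from the node's own past actions, own ACKs, and private randomness. A \emph{protocol} is one strategy $\sigma$ prescribed to every node, so all our protocols are symmetric. We write $U(\sigma';\sigma)$ for the payoff of a node that uses $\sigma'$ while the others use $\sigma$.

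Let $u^t$ be the node's payoff in slot $t$. Under the \emph{limit of means},
\[
U=\liminf_{J\to\infty}\frac1J\sum_{t=1}^J E[u^t].
\]
Under a \emph{weighted criterion},
\[
U=\frac1H\sum_{t\ge1}w_tE[u^t],\qquad H=\sum_{t\ge1}w_t<\infty,
\]
where $1=w_1\ge w_2\ge\cdots\ge0$ and
\begin{equation}\label{eq:weights}
w_t\ge1-(t-1)/H .
\end{equation}
Discounting is the case $w_t=\beta^{t-1}$, with $H=1/(1-\beta)$. A finite horizon is the case $w_t=\one\{t\le H\}$.

\subsection{Equilibrium Protocols and the Efficiency Loss}

\begin{definition}
A protocol $\sigma$ is an \emph{$\epsilon$-Nash equilibrium} ($\epsilon$-NE) if $U(\sigma';\sigma)\le U(\sigma;\sigma)+\epsilon$ for every strategy $\sigma'$. It is an \emph{exact NE} if this holds with $\epsilon=0$.
\end{definition}

\begin{definition}
The \emph{throughput} of $\sigma$ is $V(\sigma)=NU(\sigma;\sigma)$. Its \emph{efficiency loss} is $C(\sigma)=\theta-V(\sigma)$.
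\end{definition}

No schedule has throughput above $\theta$. Our benchmark is therefore stricter than the Aloha benchmark of \cite{PPS}. The next proposition shows what cannot be achieved. The argument for part (b) is the one that underlies Blackwell equilibria \cite{Blackwell}.

\begin{proposition}\label{prop:limits}
(a) Under a weighted criterion, every protocol satisfies $C(\sigma)\ge\theta/(2H)$.

(b) A protocol with positive throughput is an exact NE only for a set of discount factors with no accumulation point in $(0,1)$.
\end{proposition}

\begin{IEEEproof}
In slot 1 all nodes transmit independently with the same probability $p$. Exactly one transmits with probability $Np(1-p)^{N-1}\le1/2$, which gives (a).

For (b), let $t$ be the first slot in which a compliant node waits with positive probability $q$. Before $t$, all nodes have the same history. If $q=1$, a node gains by transmitting in slot $t$ and continuing as if it had waited, since no other node's signal changes. If $q<1$, equilibrium requires indifference in slot $t$. The difference between the discounted sums after the two actions is a power series in $\beta$ with bounded coefficients and leading term $\theta q^{N-1}\beta^{t-1}$. Its zeros in $(0,1)$ are isolated.
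\end{IEEEproof}

Table~\ref{tab:results} compares our results with those of \cite{PPS}.

\begin{table*}
\caption{Comparison of Results}\label{tab:results}
\centering
\begin{tabular}{l|l|l|l|l}
\hline
Result & Feedback & Criterion & Gain from deviation & Throughput\\
\hline\hline
\cite[Theorem 2]{PPS} & ACK, $\theta=1$ & Limit of means & $\le\epsilon$, constant deviations & $\ge(1-1/N)^{N-1}-\delta$\\
\cite[Theorem 4]{PPS} & Public, $\theta=1$ & Limit of means & $\le\epsilon$, all deviations & $\ge(1-1/N)^{N-1}-\delta$\\
\hline
Theorem \ref{thm:mean} ($N\ge2$) & ACK, any $\theta$ & Limit of means & None, even for coalitions & $\theta$\\
Theorem \ref{thm:main} ($N\ge3$) & ACK, any known $\theta$ & Discounted or finite & None, all unilateral deviations & $\ge\theta-K(1+\log H)^2/H$\\
\hline
\end{tabular}
\end{table*}

\section{Equilibrium Protocols Under the Limit of Means}

\subsection{Description of the Protocol}

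Call a slot \emph{open} if its index is divisible by $N+1$. Under protocol $\sigma^s$, a node starts \emph{unseated}. It transmits with probability $1/N$ in open slots and with probability $1$ in all other slots. If its first ACK arrives in slot $t$, it takes the \emph{seat} $t\bmod N$. From then on it transmits exactly in the slots of that residue class.

An unseated node counts modulo $N+1$ and a seated node counts modulo $N$, so $2N+1$ states suffice. The protocol does not use $\theta$. Compliant nodes have distinct seats, because no node can receive an ACK in a class that another compliant node already occupies.

\subsection{Analysis of the Protocol}

\begin{theorem}\label{thm:mean}
Let $N\ge2$, $\theta\in(0,1]$, and $J\ge1$.

(a) If $k<N$ nodes behave arbitrarily and the rest follow $\sigma^s$, the $k$ nodes together expect at most $\theta k(J/N+1)$ ACKs in the first $J$ slots. This holds even if they communicate and observe the entire past.

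(b) If all nodes follow $\sigma^s$, each expects at least $\theta J/N-6N(N+1)$ ACKs in the first $J$ slots.

Hence, under the limit of means, $\sigma^s$ is an exact NE with $C(\sigma^s)=0$, and no coalition can raise its total payoff.
\end{theorem}

\begin{IEEEproof}
Let $\tau\le\infty$ be the slot in which the last compliant node is seated, and let $\tau'=\min(\tau,J)$. Up to slot $\tau$, a deviator can be the only transmitter only in an open slot. After $\tau$, the compliant nodes occupy $N-k$ classes. The number of slots up to $J$ in which a deviator transmits alone is thus at most
\[
\frac{\tau'}{N+1}+k\left\lceil\frac{J-\tau'}{N}\right\rceil\le k\left(\frac JN+1\right).
\]
Each is erased independently of the actions taken in it, which proves (a).

For (b), suppose that $m$ nodes are unseated, so that $m$ classes are free. Any $N(N+1)$ consecutive slots contain one open slot of each class. In a free open slot, some node is seated with probability $\theta(m/N)(1-1/N)^{m-1}\ge\theta m/(eN)$. Such a block of slots therefore seats a node with probability at least $1-e^{-x}$, where $x=\theta m^2/(eN)$. Since $1/(1-e^{-x})\le1+1/x$,
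\[
E[\tau]\le N(N+1)\sum_{m=1}^N\left(1+\frac{eN}{\theta m^2}\right)\le\frac{6N^2(N+1)}{\theta}.
\]
The nodes together expect at least $\theta(J-E[\tau])$ ACKs, and (b) follows by symmetry. For the last assertion, divide by $J$ and let $J\to\infty$. The coalition of all nodes cannot exceed $\theta$ in any case.
\end{IEEEproof}

A node that knows its own action can recover its ACK from ternary feedback, so Theorem~\ref{thm:mean} also applies to the public model of \cite{PPS}. For $N=5$ and $\theta=1$, it gives throughput $1$ with 11 states. The review strategies of \cite{PPS} have throughput at most $0.4096$.

\begin{corollary}
Under every weighted criterion, $\sigma^s$ is an $\epsilon$-NE with $\epsilon=(6N(N+1)+1)/H$, and $C(\sigma^s)\le6N^2(N+1)/H$.
\end{corollary}

\begin{IEEEproof}
Multiply the bounds of Theorem~\ref{thm:mean} by $w_J-w_{J+1}\ge0$ and sum over $J$.
\end{IEEEproof}

Under a weighted criterion, the slots in which nodes randomize have positive weight. Removing $\epsilon$ then requires exact indifference at every random choice. The rest of the paper achieves this.

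\section{Payments Through the Channel}

From now on $N\ge3$, the criterion is weighted, and payoffs are not divided by $H$. Constants depend only on $N$ and $\theta$ unless stated otherwise.

Fix a node $i$ and suppose that the \emph{others} comply. A slot is \emph{idle}, \emph{solo}, or \emph{busy} if none, exactly one, or at least one of the others transmits in it. Its \emph{status} is $0$ if it is idle and $1$ if it is busy.

To bound the gain from deviation, we tell node $i$ the status of every slot in which it transmits. This only enlarges its set of strategies. Its own ACK is then determined by the status and by an erasure coin that affects no other node's signal. We may therefore credit it with $\theta w_t$ for each transmission in an idle slot $t$, which we call its \emph{direct payoff}, and treat the coin as private randomness. After conditioning on private randomness, it suffices to consider deterministic strategies. Compliance is a mixture of these.

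\subsection{Description of Pair Rounds}

A \emph{pair round} has $n=2N-1$ slots. Each compliant node transmits in a uniformly random pair of them, chosen afresh. Its \emph{record} consists of that pair and the slots in which it received an ACK.

A \emph{plan} of node $i$ specifies when it transmits during the round, as a function of the statuses it sees in the round. A plan is \emph{regular} if it always transmits exactly twice. The second slot of a regular plan may depend on the status of the first.

\subsection{Analysis of Pair Rounds}

The first lemma provides a reward that the others could compute by pooling their records. It makes all regular plans equally good and all other plans worse.

\begin{lemma}\label{lem:pair}
There are constants $M_0\ge1$, $v$, and $\gamma\in(0,1)$ with the following property. For each pair round there is a function $\rho=\psi+\nu$ of the others' records, symmetric in the others, with $|\psi|,|\nu|\le M_0$, such that:

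(a) $\psi$ is unchanged when the slots are permuted, and $\nu=0$ unless each of the others has an ACK in the round.

(b) The direct payoff plus $\rho$ has mean $v$ under every regular plan, and mean at most $v-1$ under every other plan.

(c) The law of the others' records, up to a common permutation of the slots, is the same under all regular plans. Under such a plan, given any observations of node $i$, each other node has an ACK with probability at least $\gamma$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:pair}.
\end{IEEEproof}

By part (c), node $i$ can never become confident that another node has failed to get an ACK. Over many rounds, the fixed margin in part (b) therefore outweighs even an exponentially large stake in that event.

\begin{lemma}\label{lem:lottery}
Consider $D$ pair rounds with rewards $\rho_1,\ldots,\rho_D$. Let $A$ be the event that each of the others receives at least one ACK in them. Let $Z$ be a function of the others' records that is unchanged when the slots of any round are permuted, with
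\[
0\le Z\le(1-\gamma)^{-D}/N .
\]
Then every strategy that uses only regular plans maximizes the mean of
\begin{equation}\label{eq:objective}
\text{direct payoff}+\sum_{r=1}^D\rho_r-Z\one_{A^c}.
\end{equation}
All such strategies give the same $\Pr(A)$, which is at least $1-N(1-\gamma)^D$.
\end{lemma}

\begin{IEEEproof}
Suppose first that only regular plans are used. By Lemma~\ref{lem:pair}(c), the records of the successive rounds, each taken up to permutation, are independent and have a fixed law. Hence $\Pr(A)$ and the mean of \eqref{eq:objective} do not depend on the strategy. Conditioning on all observations of node $i$ restricts each round separately, so the rounds remain independent. Thus
\begin{equation}\label{eq:optimism}
\Pr(A^c\mid\text{observations of }i)\le N(1-\gamma)^D .
\end{equation}

Now take any deterministic strategy $\sigma'$, and let $R$ be the event that it ever selects a plan that is not regular. Let $\sigma''$ agree with $\sigma'$ until that moment and use a fixed regular plan in that round and all later ones. Under $\sigma''$, the event $R$ is determined by the observations of node $i$. Off $R$, the two strategies give the same outcome.

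By Lemma~\ref{lem:pair}(b), the first two terms of \eqref{eq:objective} have total mean $Dv$ under $\sigma''$ and at most $Dv-\Pr(R)$ under $\sigma'$. Since $Z\ge0$, the advantage of $\sigma'$ in the last term is at most $E_{\sigma''}[Z\one_{A^c}\one_R]$. By \eqref{eq:optimism}, this is at most $\Pr(R)$.
\end{IEEEproof}

\subsection{Payment Blocks}

The others cannot pool their records by sending messages. However, a slot is idle only if all of them wait, so the channel itself can test a condition on all their records at once. This allows them to pay any bounded function of their private data.

\begin{lemma}\label{lem:pay}
Let $\mathcal I$ be a finite set and $M\ge0$. There is a length $L=L(N,\theta,|\mathcal I|,M)$ with the following property. Take any $L$ consecutive slots with weights at least $1/2$ and any symmetric function $f:\mathcal I^{N-1}\to[-M,M]$. Then there are a number $c_0$ and a rule for these slots, which uses only a node's input $x\in\mathcal I$ and its own history within the slots, such that:

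If the others follow the rule with inputs $x_{-i}$, the largest expected payoff of node $i$ in these slots is $c_0+f(x_{-i})$, even if it is told $x_{-i}$. It obtains this payoff by following the rule with any input.
\end{lemma}

\begin{IEEEproof}
Choose $D_0\ge1$ so large that $Q=2M_0D_0+2M$ satisfies $2Q\le(1-\gamma)^{-D_0}/N$. The rule begins with $D_0$ pair rounds. Let $\pi\ge1/2$ be the probability of $A$ under regular plans. The \emph{file} of a node consists of its input and its $D_0$ records.

For each set $F$ of $N-1$ files that each contain an ACK, define
\[
P(F)=Q+\sum_{r=1}^{D_0}\rho_r+f/\pi\in[0,2Q],
\]
where $\rho_r$ and $f$ are evaluated on $F$. If these files cannot occur together, put $P(F)=0$ instead. Give each $F$ its own stretch of $\lceil4Q/\theta\rceil$ slots, of total weight $W_F$. Since $\theta W_F\ge2Q$, there is $y_F\in[0,1]$ with $\theta W_Fy_F^{N-1}=P(F)$. In each slot of this stretch, a node whose file is in $F$ waits with probability $y_F$, independently. Every other node transmits.

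Two nodes cannot hold the same file if it contains an ACK. The others can therefore all wait only in the stretch of the set $F^*$ of their own files, and this stretch exists exactly on $A$. Given the files, node $i$ thus expects at most $\one_AP(F^*)$ from the stretches, and obtains this by always transmitting. It obtains the same by following the rule. Indeed, if its own file is in $F$, then at most $N-2$ of the others have files in $F$, so every slot of that stretch is busy.

It remains to consider the pair rounds. Since $\nu_r=0$ off $A$,
\[
\one_AP(F^*)=Q+f/\pi+\sum_r\rho_r-Z\one_{A^c},
\]
where $Z=Q+\sum_r\psi_r+f/\pi\in[0,2Q]$. For fixed $x_{-i}$, Lemma~\ref{lem:lottery} shows that compliance is optimal. Its value is
\[
D_0v+Q-E\Big[\one_{A^c}\Big(Q+\sum_r\psi_r\Big)\Big]+\frac f\pi-\frac{(1-\pi)f}\pi,
\]
which has the form $c_0+f(x_{-i})$.
\end{IEEEproof}

We call such a set of slots a \emph{payment block} for $f$. Its length does not depend on $H$.

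\section{Equilibrium Protocols Under Discounting and Finite Horizons}

\subsection{Description of the Protocol}

Besides pair rounds, the protocol uses \emph{signalling rounds} of six slots. In such a round a node is either \emph{loud} and transmits in all six slots, or \emph{quiet} and transmits in a uniformly random set of three, chosen afresh. Let $\eta\in(0,1)$ be the probability that a loud node receives at least one ACK when the remaining $N-1$ nodes are quiet.

Assume $H\ge2$. Let $D$ and $\ell$ be the least positive integers with
\begin{equation}\label{eq:param}
N(1-\gamma)^D\le1/H,\qquad\zeta:=(1-\eta)^\ell\le1/H .
\end{equation}
For integers $u\ge0$, define
\begin{equation}\label{eq:alpha}
\alpha(u)=(1-\zeta)\left[1-\left(\frac{-\zeta}{1-\zeta}\right)^u\right].
\end{equation}
Then $\alpha(0)=0$, and $\alpha(u)\in[0,1]$ because $\zeta\le1/2$. Protocol $\sigma^*$ has four phases.

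\emph{1) Lottery phase.} The nodes play $D$ pair rounds. A node's \emph{ticket} is the slot of its first ACK, if it has one. Tickets are distinct.

\emph{2) Seating phase.} There is one \emph{window} for each of the $nD$ slots of the lottery phase. The node with that ticket, if any, is the \emph{holder} of the window. A window consists of groups $1,\ldots,N$, each made of $\ell$ signalling rounds. The holder is loud throughout the window. A node that already has seat $k$ is loud in group $k$, and we say that it \emph{defends} that group. In all other cases a node is quiet.

At the end of its window, the holder counts the number $u$ of groups in which it received an ACK. With probability $\alpha(u)$ it takes seat $k$, where $k$ is the first such group. Otherwise it stays unseated forever, as does a node without a ticket. Compliant nodes get distinct seats, since no holder receives an ACK in a defended group.

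\emph{3) Payment phase.} There is one payment block for each round of the first two phases. A node's input is its role in that round, together with its transmissions and ACKs. The function paid is $\rho$ from Lemma~\ref{lem:pair} for a pair round, and $\lambda$ from Lemma~\ref{lem:signal} below for a signalling round. One further block, described next, equalizes the seats.

\emph{4) TDMA phase.} Let $T_0$ be the total length of the first three phases. The node with seat $k$ transmits exactly in slots $T_0+k+jN$, $j\ge0$. An unseated node transmits in every slot.

Seat $k$ is worth $G_k=\theta\sum_{j\ge0}w_{T_0+k+jN}$. Put $G=G_N$. Since the weights are nonincreasing, $0\le G_k-G\le1$, and clearly $G\le H$. In the last payment block, a node's input is its seat or the fact that it has none. The function paid is $G-G_k$ if the others hold all seats except $k$, and $0$ otherwise.

\subsection{Analytical Results}

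We first specify the rewards for signalling rounds.

\begin{lemma}\label{lem:signal}
For each signalling round there is a symmetric function $\lambda$ of the others' roles, transmissions, and ACKs, bounded by a constant, such that:

(a) If none of the others is the holder, the direct payoff plus $\lambda$ has mean zero, whatever node $i$ does.

(b) If one of the others is the holder and the rest are quiet, the direct payoff is zero. The mean of $\lambda$ is $-(c-3)^2(6-c)$ when node $i$ transmits $c$ times.

(c) If one of the others is the holder and another defends, the direct payoff and $\lambda$ are both zero.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:signal}.
\end{IEEEproof}

A seated node might still want to stop defending its seat. This would give a holder one more group in which to succeed and would slightly lower the risk of losing the whole schedule. Any such gain, however small, would destroy exact equilibrium. The function \eqref{eq:alpha} removes it.

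\begin{lemma}\label{lem:seat}
Fix any outcome of the lottery phase, and let $A$ be the event that all the others have tickets. Under any strategy of node $i$, the sum of its direct payoff in the seating phase, the rewards $\lambda$, and $G\one\{\text{all others are seated}\}$ has mean at most
\[
G(1-\zeta)^{N-1}\one_A .
\]
Equality holds if node $i$ complies. In that case each other holder is seated with probability $1-\zeta$.
\end{lemma}

\begin{IEEEproof}
Between windows, let $m$ be the number of the others who hold a ticket for a future window. Put $\Phi=G(1-\zeta)^m$ if all the rest of the others are seated, and $\Phi=0$ otherwise. Initially $\Phi=G(1-\zeta)^{N-1}\one_A$, and finally $\Phi=G\one\{\text{all others are seated}\}$. It suffices to show the following for each window, given the past. The direct payoff, the rewards, and the change in $\Phi$ have total mean at most zero, with equality under compliance.

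If none of the others is the holder, $\Phi$ does not change, and Lemma~\ref{lem:signal}(a) applies.

Suppose that another node is the holder. Then every slot of the window is busy. Node $i$ has no direct payoff and learns nothing, so its transmissions in the window are fixed by the past. Call a group \emph{free} if none of the others defends it. There are at least two free groups, as at most $N-2$ of the others are seated.

Let $X_k$ indicate that the holder receives an ACK in group $k$, and let $p_k=E[X_k]$. The $X_k$ are independent, and $p_k=0$ unless $k$ is free. Since
\[
E\left[\left(\frac{-\zeta}{1-\zeta}\right)^{X_k}\right]=1-\frac{p_k}{1-\zeta},
\]
the holder is seated with probability
\begin{equation}\label{eq:seatprob}
(1-\zeta)\left[1-\prod_{k=1}^N\left(1-\frac{p_k}{1-\zeta}\right)\right].
\end{equation}

Suppose first that node $i$ transmits three or six times in every round of every free group. The rewards then have mean zero. By symmetry, a round in which it transmits three times gives the holder an ACK with probability $\eta$, whichever slots it uses. Hence $p_k\le1-\zeta$, and \eqref{eq:seatprob} is at most $1-\zeta$. So $\Phi$ does not increase in mean. A compliant node $i$ is loud in at most one group, so some free group has $p_k=1-\zeta$. Then \eqref{eq:seatprob} equals $1-\zeta$, and the mean change in $\Phi$ is zero.

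Otherwise, the rewards have total mean at most $-1$ by Lemma~\ref{lem:signal}(b). Meanwhile $\Phi$ can increase by at most $G\zeta\le1$.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every $N\ge3$ and $\theta\in(0,1]$, there is a constant $K=K(N,\theta)$ with the following property. For every weighted criterion, and in particular for every discount factor and every finite horizon, there is a protocol $\sigma$, depending on $N$, $\theta$, and the weights, that is an exact NE and satisfies
\[
C(\sigma)\le K\,\frac{(1+\log H)^2}{H}.
\]
For all sufficiently large $H$, one can take $\sigma=\sigma^*$. With probability at least $1-(N+1)/H$, the nodes then follow a collision-free round robin from slot $T_0+1$ on, where $T_0\le K(1+\log H)^2$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Together with Proposition~\ref{prop:limits}(a), the theorem determines the least efficiency loss of an exact symmetric equilibrium up to a factor $O((1+\log H)^2)$, for fixed $N$ and $\theta$. Proposition~\ref{prop:limits}(b) shows that the dependence of the protocol on the discount factor cannot be removed.

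The nodes never need to agree that seating has succeeded. If all are seated, every TDMA slot has an owner. If one is not, that node transmits in every slot. In both cases a waiting node gives up nothing, whatever it believes about the others.

\section{Conclusion}

Private acknowledgements suffice for identical selfish nodes to reach almost full throughput in exact Nash equilibrium, even on a channel with erasures. Under the limit of means, $2N+1$ states give zero loss for every $N\ge2$. Under discounting or a finite horizon, with $N\ge3$ and known $\theta$, the loss vanishes at the optimal rate up to a squared logarithm.

Theorem~\ref{thm:main} has several limitations. It does not cover two nodes or coalitions, and it concerns Nash rather than sequential equilibrium. Its constant is very large, because a payment block lists all possible sets of files, so $\sigma^s$ is the protocol to use when an approximate equilibrium is acceptable. We do not know whether the logarithmic factor is necessary or whether $K$ can be made polynomial in $N$.

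\appendices

\section{Proof of Lemma \ref{lem:pair}}\label{app:pair}

Call the list of the others' pairs the \emph{configuration}. All configurations are equally likely. Let $\mathcal T$ be the event that these pairs are disjoint. On $\mathcal T$, one slot is idle and the other $n-1$ are solo. Off $\mathcal T$, at least two slots are idle. Since $N\ge3$, there is a configuration in which two pairs share one slot and there is no other overlap. It has two idle slots and $2N-3\ge3$ busy slots, of which $2N-4\ge2$ are solo. We call it \emph{special}.

\emph{Step 1: Relabelling.} A plan chooses its next slot, or stops transmitting, according to the string $h$ of statuses seen so far. When it stops after $h$, relabel the slots by a permutation depending only on $h$, so that its $k$th transmission is in slot $k$. This maps the configurations that produce $h$ bijectively onto those whose first $|h|$ slots have statuses $h$. As $h$ ranges over the stopping strings, the latter sets partition all configurations. The relabelled configuration is therefore again uniform.

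For quantities invariant under permutations, we may thus assume that node $i$ transmits in slots $1,2,\ldots$ until it stops. This proves the first assertion of (c). The invariance is similar to that of a jointly controlled lottery \cite{AM}.

\emph{Step 2: A score that favors two transmissions.} Let $Y$ be the number of solo slots in which node $i$ transmits. For positive numbers $\Delta_0,\Delta_1$ to be chosen, put
\[
\varphi=\one_{\mathcal T}\big(\Delta_0\one\{Y\ge1\}+\Delta_1\one\{Y\ge2\}\big)-\one_{\mathcal T^c}Y .
\]
Set $\Delta_j=0$ for $j\ge2$. For $|h|<n$, let $S_h$ be the event that the first $|h|$ slots have statuses $h$ and the next slot is solo. Let $j(h)$ be the number of ones in $h$. Then $E[\varphi]$ is the sum of
\[
m(h)=\Delta_{j(h)}\Pr(\mathcal T\cap S_h)-\Pr(\mathcal T^c\cap S_h)
\]
over the strings $h$ after which the plan transmits again.

Put $p=\Pr(\mathcal T\cap S_1)$ and $q=\Pr(\mathcal T^c\cap S_1)$. Both are positive, the latter because of the special configuration. Take $\Delta_1=3q/(2p)$, so that $m(1)=q/2>0$. Take $\Delta_0$ so large that $m(\emptyset)>0$ and $m(0)>0$.

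For $h=01$ and $h=10$, symmetry and the count of idle slots give
\[
\Pr(\mathcal T\cap S_h)=\frac{p}{n-2},\qquad\Pr(\mathcal T^c\cap S_h)\ge\frac{2q}{n-2}.
\]
Hence $m(h)<0$. If $h$ contains two zeros or two ones, the first term of $m(h)$ vanishes, so $m(h)\le0$. The special configuration makes this inequality strict for $h=00$ and $h=11$.

Thus $m(h)$ is positive for $|h|\le1$, negative for $|h|=2$, and nonpositive for $|h|\ge3$. All regular plans give the same $E[\varphi]$, and every other plan gives less by at least $\mu=\min_{|h|\le2}|m(h)|>0$.

\emph{Step 3: Estimating the score.} Given the configuration, the transmissions of node $i$ are determined. If there are $s$ solo slots, the number $X$ of ACKs received by the others is binomial with parameters $s-Y$ and $\theta$. For any function $g$ on $\{0,\ldots,s\}$, the equations
\[
E[\hat g(\mathrm{Bin}(u,\theta))]=g(u),\qquad0\le u\le s,
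\]
form a triangular system with diagonal entries $\theta^u>0$. So there is a function $\hat\varphi$ of $(\one_{\mathcal T},s,X)$ with $E[\hat\varphi]=E[\varphi]$ under every plan. Put $\psi=(n+1)\hat\varphi/\mu$.

\emph{Step 4: Cancelling the direct payoff.} Return to the original order of the slots. A regular plan is given by its first slot $t_1$ and by its second slots $t_2^0,t_2^1>t_1$, used after statuses $0$ and $1$. Its expected direct payoff is $d(t_1,t_2^0,0)+d(t_1,t_2^1,1)$, where
\begin{align*}
d(t,t',o)={}&\theta w_t\Pr(t\text{ has status }o,\ t\text{ is idle})\\
&+\theta w_{t'}\Pr(t\text{ has status }o,\ t'\text{ is idle}).
\end{align*}
For $t<t'$, let $\mathcal E(t,t',0)$ be the event that $\mathcal T$ holds, slot $t$ is idle, and the others receive ACKs in exactly the slots other than $t$ and $t'$. Define $\mathcal E(t,t',1)$ in the same way, with $t'$ as the idle slot. These events are disjoint and are determined by the others' records.

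Under a regular plan, $\mathcal E(t,t',o)$ requires node $i$ to transmit in exactly $t$ and $t'$, and slot $t$ then has status $o$. Hence
\[
\Pr(\mathcal E(t,t',o))=\kappa\,\one\{t_1=t,\ t_2^o=t'\},
\]
where $\kappa=\theta^{n-2}\Pr(\mathcal T)/n$. Put
\[
\nu=-\frac1\kappa\sum_{t<t'}\sum_{o\in\{0,1\}}d(t,t',o)\one_{\mathcal E(t,t',o)} .
\]
Then $-2/\kappa\le\nu\le0$. On each of these events only one transmission of the others lacks an ACK, so each of the others has one. This proves (a).

The direct payoff plus $\nu$ has mean zero under a regular plan and at most $n$ under any plan. A plan that is not regular loses at least $n+1$ in the mean of $\psi$. This proves (b).

\emph{Step 5: The chance of an ACK.} Label the slots of node $i$ as $1$ and $2$, and fix another node $j$. Note that $n\ge5$. We exhibit a configuration for each possible pair of statuses.
\begin{itemize}
\item If both slots are idle, give $j$ the pair $\{3,4\}$ and the rest of the others $\{4,5\}$.
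\item If both are busy, give $j$ the pair $\{3,4\}$ and the rest $\{1,2\}$.
\item If only slot $b\in\{1,2\}$ is busy, give $j$ the pair $\{b,3\}$ and the rest $\{b,4\}$.
\end{itemize}
In each case the configuration matches the observations, and $j$ transmits alone in slot $3$. So the second assertion of (c) holds with $\gamma=\theta\binom n2^{-(N-1)}$.

\section{Proof of Lemma \ref{lem:signal}}\label{app:signal}

If one of the others defends, every slot is busy. We then put $\lambda=0$, which proves (c) and part of (a). Two cases remain.

\emph{All the others are quiet.} For a slot $t$ of the round, let $a_t$ and $b_t$ be the probabilities that it is idle and solo, respectively, given the statuses of all earlier slots of the round. Both are functions of the others' transmissions.

We claim that $a_t>0$ implies $b_t>0$. Take a choice of triples that has the given earlier statuses and leaves $t$ idle. If some triple contains a slot later than $t$, move that transmission to $t$. Otherwise, all $3(N-1)\ge6$ transmissions lie in at most five earlier slots. Two of them share a slot, and we move one of these to $t$. In both cases the earlier statuses are unchanged and $t$ becomes solo.

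Let $I_t$ indicate that one of the others receives an ACK in slot $t$. With the convention $0/0=0$, put
\[
\lambda=\sum_tw_t\left(\frac{a_t}{b_t}I_t-\theta a_t\right).
\]
This is bounded by a constant, since $b_t$ takes finitely many values. Condition on the past before the round and on the earlier statuses, which together determine the action of node $i$ in slot $t$. If it transmits, it expects a direct payoff $\theta w_ta_t$, and $I_t=0$. If it waits, its direct payoff is zero and $E[I_t]=\theta b_t$. Either way, its direct payoff plus the term for slot $t$ has mean zero. This completes (a).

\emph{One of the others is the holder and the rest are quiet.} Every slot is busy. The $c$ transmissions of node $i$ are therefore independent of the triples and erasures in this round. Let $X$ be the number of ACKs of the holder. Counting sets of $s$ acknowledged slots gives
\[
E\binom Xs=\kappa_s\binom{6-c}s,\qquad\kappa_s=\theta^s\left[\binom{6-s}3\Big/\binom63\right]^{N-2}.
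\]
For $0\le s\le3$ we have $\kappa_s>0$, and the polynomials $\binom{6-c}s$ span all polynomials in $c$ of degree at most three. A linear combination $\lambda$ of $\binom X0,\ldots,\binom X3$ thus has mean $-(c-3)^2(6-c)$. This proves (b).

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{Length of the first three phases.} By \eqref{eq:param}, $D$ and $\ell$ are $O(1+\log H)$. There are $D$ pair rounds and $nDN\ell$ signalling rounds. All payment blocks have input sets and rewards of bounded size, so their lengths are bounded by a constant. Hence $T_0\le K_0(1+\log H)^2$ for some constant $K_0\ge1$.

If $K_0(1+\log H)^2>H/2$, use the protocol that always transmits. It is an exact NE, and its loss is $\theta\le2K_0(1+\log H)^2/H$. Otherwise $H\ge2$ and $T_0\le H/2$. By \eqref{eq:weights}, the first $T_0$ weights are then at least $1/2$. So Lemma~\ref{lem:pay} applies and $\sigma^*$ is well defined.

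\emph{Equilibrium.} We bound the payoff of node $i$ under an arbitrary strategy, starting from the last phase. Every bound will hold with equality when node $i$ complies throughout.

In the TDMA phase, node $i$ gets nothing if one of the others is unseated. If the others hold all seats except $k$, it expects at most $G_k$. A compliant node $i$ obtains $G_k$, because it either has seat $k$ or transmits in every slot.

The inputs of all payment blocks are fixed at the end of the seating phase. What happens in one block affects neither the others' behavior in another block nor their behavior in the TDMA phase. Apply Lemma~\ref{lem:pay} to each block. Given the first two phases, the remaining payoff of node $i$ has mean at most
\[
c^*+\sum_{r=1}^D\rho_r+\sum\lambda+G\one\{\text{all others are seated}\},
\]
where $c^*$ depends on neither the history nor the strategy. Here the last payment block has replaced $G_k$ by $G$.

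Next apply Lemma~\ref{lem:seat}. Given the lottery phase, the payoff of node $i$ after that phase has mean at most
\[
c^*+\sum_{r=1}^D\rho_r+Z-Z\one_{A^c},\qquad Z=G(1-\zeta)^{N-1}.
\]
By \eqref{eq:param}, the constant $Z$ satisfies $0\le Z\le H\le(1-\gamma)^{-D}/N$. After adding the direct payoff of the lottery phase, we obtain the objective \eqref{eq:objective} plus a constant. Lemma~\ref{lem:lottery} shows that compliance maximizes its mean. Since compliance also attains all the preceding bounds, $U(\sigma';\sigma^*)\le U(\sigma^*;\sigma^*)$ for every $\sigma'$.

\emph{Efficiency.} Suppose that all nodes comply. By Lemma~\ref{lem:pair}(c), each node lacks a ticket with probability at most $(1-\gamma)^D\le1/(NH)$. By Lemma~\ref{lem:seat}, each holder stays unseated with probability $\zeta\le1/H$. So all nodes are seated with probability at least $1-(N+1)/H$. In that case every slot after $T_0$ has exactly one transmitter, and these slots have total weight at least $H-T_0$. Therefore
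\[
C(\sigma^*)\le\theta\,\frac{T_0+N+1}{H},
\]
and the theorem holds with $K=2K_0+N+1$.

\begin{thebibliography}{99}
\bibitem{PPS} K. T. Phan, J. Park, and M. van der Schaar, ``Near-optimal deviation-proof medium access control designs in wireless networks,'' arXiv:1006.3782, 2010.
\bibitem{Radner} R. Radner, ``Repeated principal-agent games with discounting,'' \emph{Econometrica}, vol. 53, 1985.
\bibitem{PS} J. Park and M. van der Schaar, ``Medium access control protocols with memory,'' \emph{IEEE/ACM Trans. Netw.}, vol. 18, 2010.
\bibitem{Fang} M. Fang, D. Malone, K. R. Duffy, and D. J. Leith, ``Decentralised learning MACs for collision-free access in WLANs,'' \emph{Wireless Netw.}, vol. 19, 2013.
\bibitem{Rosenski} J. Rosenski, O. Shamir, and L. Szlak, ``Multi-player bandits: A musical chairs approach,'' in \emph{Proc. ICML}, 2016.
\bibitem{Dester} P. S. Dester, ``Collision-free schedule acquisition through slotted ALOHA: Scaling laws and fluctuations,'' arXiv:2609.09934, 2026.
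\bibitem{BP} E. Boursier and V. Perchet, ``Selfish robustness and equilibria in multi-player bandits,'' in \emph{Proc. COLT}, 2020.
\bibitem{Capitaine} A. Capitaine, A. Scheid, E. Boursier, A. Durmus, and M. I. Jordan, ``Test-then-punish: A statistical approach to repeated games,'' arXiv:2603.05619, 2026.
\bibitem{Bhaskar} V. Bhaskar, ``Egalitarianism and efficiency in repeated symmetric games,'' \emph{Games Econ. Behav.}, vol. 32, 2000.
\bibitem{Kuzmics} C. Kuzmics, T. Palfrey, and B. W. Rogers, ``Symmetric play in repeated allocation games,'' \emph{J. Econ. Theory}, vol. 154, 2014.
\bibitem{Cigler} L. Cigler and B. Faltings, ``Symmetric subgame-perfect equilibria in resource allocation,'' \emph{J. Artif. Intell. Res.}, vol. 49, 2014.
\bibitem{Christodoulou} G. Christodoulou, M. Gairing, S. Nikoletseas, C. Raptopoulos, and P. Spirakis, ``Strategic contention resolution with limited feedback,'' arXiv:1606.06580, 2016.
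\bibitem{Sugaya} T. Sugaya, ``Folk theorem in repeated games with private monitoring,'' \emph{Rev. Econ. Stud.}, vol. 89, 2022.
\bibitem{KM} M. Kandori and H. Matsushima, ``Private observation, communication and collusion,'' \emph{Econometrica}, vol. 66, 1998.
\bibitem{EV} J. C. Ely and J. V\"alim\"aki, ``A robust folk theorem for the prisoner's dilemma,'' \emph{J. Econ. Theory}, vol. 102, 2002.
\bibitem{HO} J. H\"orner and W. Olszewski, ``The folk theorem for games with private almost-perfect monitoring,'' \emph{Econometrica}, vol. 74, 2006.
\bibitem{Blackwell} C. Cavounidis, S. Ghosh, J. H\"orner, E. Solan, and S. Takahashi, ``Blackwell equilibrium in repeated games,'' arXiv:2501.05481, 2025.
\bibitem{AM} R. J. Aumann and M. Maschler, \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\end{thebibliography}

\end{document}
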